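# RetroMann: an optimal Fejér monotone algorithm for finding fixed points under metric subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each evaluation of a nonexpansive operator produces a half-space containing all its fixed points. The Krasnosel'skiĭ–Mann scheme projects onto this half-space and then discards it. If the residual is metrically subregular with modulus $\gamma$, the scheme needs order $\gamma^2\log(1/\varepsilon)$ iterations to reach accuracy $\varepsilon$. We determine how much the discarded half-spaces are worth. Among Fejér monotone methods that evaluate the operator only at their iterates, the optimal dimension-free complexity is
$$\Theta\big(\gamma^{4/3}\log(1/\varepsilon)\big).$$
It is attained by *RetroMann*, an explicit scheme that stores a fixed number of vectors and requires neither differentiability nor isolated solutions. The lower bound holds for every deterministic method in the class, whatever its memory, and already for linear operators.

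## I. Introduction

Forward-backward splitting, Douglas–Rachford splitting and ADMM are instances of the Krasnosel'skiĭ–Mann (KM) iteration for an averaged operator $T$. Much of their reliability comes from Fejér monotonicity: no step increases the distance from any solution. Their weakness is ill conditioning. If the residual $R=\mathrm{id}-T$ is metrically subregular with modulus $\gamma$, convergence is linear [3], but halving the error can take order $\gamma^2$ iterations.

Restarted averaging [4] and restarted anchoring [5] reduce this count to order $\gamma$. Both pull the iterate back toward earlier points, and so give up Fejér monotonicity. Summable perturbations of KM retain quasi-Fejér monotonicity and can be trained for average-case performance [6].

In their work on SuperMann, Themelis and Patrinos [1] view the KM step as a projection onto a half-space $C_x\supseteq\operatorname{fix}T$. Their generalized KM (GKM) update projects $x$ onto the half-space $C_w$ of another point $w$. This is safe for every $w$, but costs an evaluation of $T$ at $w$.

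That cost disappears when $w$ is a past iterate, which suggests a question.

> *How much of the ill conditioning of KM can be removed with the half-spaces it has already generated, without losing Fejér monotonicity and without extra evaluations?*

### A. Proposed methodology

We keep two moving averages of the inequalities defining the past half-spaces. After each KM step we move a short way toward the more distant of the two resulting half-spaces. The averages involve two time scales, of order $\gamma$ and $\gamma^{2/3}$. Since the method gains its speed by looking back, we call it *RetroMann*.

### B. Contributions

1. We show that RetroMann keeps the global guarantees of KM and reaches relative accuracy $\varepsilon$ in $O(\gamma^{4/3}\log(1/\varepsilon))$ evaluations (Theorem V.2 and Corollary V.3). To our knowledge, the best previous bound for methods of this kind on general nonexpansive operators is $O(\gamma^2\log(1/\varepsilon))$.
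2. We give a version that does not know $\gamma$ and needs $O(\gamma^{4/3}\log(\gamma/\varepsilon))$ evaluations (Proposition V.4).
3. We prove a matching lower bound (Theorem VI.3). It applies to every iteration whose steps are nonnegative combinations of past negative residuals, Fejér monotone or not.

### C. Paper organization

Section II discusses two examples and Section III fixes the notation. Section IV defines the class of methods and states the main result. The algorithm is presented in Section V. Section VI establishes its optimality and compares it with other methods. The longer proofs are in the Appendix.

## II. Motivating examples

Let $U$ be the rotation of the plane by the angle $\theta=2\arcsin(1/\gamma)$, with $\gamma\ge2$, and let $T=\frac12(\mathrm{id}+U)$. Then $\|Rx\|=\|x\|/\gamma$, and a KM step multiplies the norm by $\cos(\theta/2)=\sqrt{1-\gamma^{-2}}$. The half-spaces are $C_x=\{z\mid\langle Rx,z\rangle\le0\}$.

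Recent half-spaces do not help here. Suppose that each update must not increase the distance from any point of $C_{x_{k-\ell}}\cap\dots\cap C_{x_k}$, where $\ell\le\gamma/2$. This set is a cone. Hence $\|x_{k+1}\|\le\|x_k\|$, and the step is a nonnegative combination of the corresponding vectors $-Rx_i$ (see the proof of Lemma VI.1).

Assume inductively that each previous step turned the iterate by an angle in $[0,\theta]$. Since $\ell\theta\le\pi/2$, the new step makes an angle in $[0,(\pi+\theta)/2]$ with $x_k$. It therefore lies along a chord subtending an angle at most $\theta$. This continues the induction and gives $\|x_{k+1}\|\ge\cos(\theta/2)\|x_k\|$, which is no better than KM.

Old half-spaces behave differently. After about $\pi\gamma$ steps the KM orbit has made more than half a turn, and its half-spaces meet only at the solution. One might thus expect a long memory to give complexity $O(\gamma)$.

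The following heuristic, which plays no part in the proofs, indicates why this fails in high dimension. When $U$ is a shift, KM transports a bump of width $h$ and dissipates a fraction of order $h^{-2}$ of its energy per step. The orbit never turns back. Subregularity excludes wavelengths longer than $\gamma$, which forces a negative tail of relative energy $h/\gamma$. If old half-spaces remove that much energy once every $\gamma$ steps, the total gain per step is $h^{-2}+h/\gamma^2$. For the worst width, $h=\gamma^{2/3}$, this is of order $\gamma^{-4/3}$.

## III. Notation and known results

Throughout, $\mathcal H$ is a real Hilbert space and $\Pi_C$ is the projection onto a nonempty closed convex set $C$. An operator $T$ is *firmly nonexpansive* (FNE) if $2T-\mathrm{id}$ is nonexpansive. We write $R=\mathrm{id}-T$ and $d(x)=\operatorname{dist}(x,\operatorname{fix}T)$.

We use the following standard facts about an FNE operator with fixed points [2]. The set $\operatorname{fix}T$ is closed and convex. The residual is monotone and satisfies $\|Rx\|\le d(x)$. For $\gamma>0$, the resolvent $(\mathrm{id}+\gamma R)^{-1}$ is everywhere defined and FNE, with the same fixed points as $T$. Finally, as in [1, §V],
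$$\operatorname{fix}T\subseteq C_x:=\{z\mid\langle Rx,z-Tx\rangle\le0\},\qquad Tx=\Pi_{C_x}x .$$

A sequence is *Fejér monotone* if $\|x_{k+1}-z\|\le\|x_k-z\|$ for all $k$ and all $z\in\operatorname{fix}T$.

We also use two classical theorems.

- *Kirszbraun–Valentine* [7]: a nonexpansive map from a subset of $\mathcal H$ to $\mathcal H$ has a nonexpansive extension to $\mathcal H$.
- *Maximum principle* [8]: on a bounded planar domain or a half-plane, a subharmonic function that is bounded above, with nonpositive upper limit at every finite boundary point, is nonpositive.

## IV. General framework

**Assumption I.** $T:\mathcal H\to\mathcal H$ is FNE and $\operatorname{fix}T\ne\emptyset$.

This entails no loss of generality. If $T$ is $\alpha$-averaged with $\alpha\in(0,1]$, then $\mathrm{id}-\frac1{2\alpha}R$ is FNE and has the same fixed points.

**Assumption II.** There are $\gamma\ge1$ and a closed ball $\mathbb B$, centered at a fixed point and containing $x_0$, such that
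$$d(x)\le\gamma\|Rx\|\qquad\text{for all }x\in\mathbb B .$$

This is metric subregularity at the center of $\mathbb B$, with a starting point within its radius.

**Definition IV.1 (Fejér method).** A *Fejér method* is a deterministic rule that selects $x_{k+1}$ from $x_0,Tx_0,\dots,x_k,Tx_k$, and that generates a Fejér monotone sequence for every $x_0$ and every $T$ satisfying Assumption I.

Memory and arithmetic are unrestricted. The rule may be tuned to a value of $\gamma$. Like the GKM update, however, it must remain Fejér monotone when that value is wrong.

Let $\mathcal N(\gamma,\varepsilon)$ be the least $N$ for which some Fejér method ensures $d(x_N)\le\varepsilon\, d(x_0)$ whenever Assumptions I and II hold.

**Theorem IV.2 (Complexity of Fejér methods).** *Let $\mathcal H$ be infinite dimensional. There are absolute constants $c,C>0$ such that, for all $\gamma\ge10^3$ and $\varepsilon\in(0,\frac14]$,*
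$$c\,\gamma^{4/3}\log(1/\varepsilon)\le\mathcal N(\gamma,\varepsilon)\le C\,\gamma^{4/3}\log(1/\varepsilon).$$

*Proof.* Combine Corollary V.3 and Theorem VI.3. ∎

## V. The RetroMann scheme

### A. Averaged half-spaces

For $h\ge1$, define the moving average $y=M_ha$ of a sequence $a$ by
$$y_k=\frac{(2h-1)y_{k-1}+a_k+a_{k-1}}{2h+1},\qquad y_{-1}=a_{-1}=0. \tag{1}$$
Equivalently, $y_k=\sum_{i\le k}\phi_{k-i}a_i$, where
$$\phi_0=\frac1{2h+1},\qquad \phi_\ell=\frac{4h}{(2h+1)^2}\Big(\frac{2h-1}{2h+1}\Big)^{\ell-1}\quad(\ell\ge1).$$
These weights lie in $[0,1/h]$ and sum to one.

We apply such averages to the affine functions
$$c_k(z)=\langle Rx_k,z-Tx_k\rangle$$
that define $C_{x_k}$. Every average of them is affine and nonpositive on $\operatorname{fix}T$.

---

**Algorithm 1** (RetroMann)

**Require** $x_0\in\mathcal H$ and $m\ge16$. **Initialize** $h=m^{2/3}$ and $k=0$.

1. Evaluate $Tx_k$ and form $c_k$.
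2. Using (1), update the half-spaces
$$\{z\mid(M_m^3c)_k(z)\le0\}\qquad\text{and}\qquad\{z\mid(M_hM_m^2c)_k(z)\le0\}.$$
Let $H_k$ be the one farther from $Tx_k$, the first in case of a tie.
3. Set $x_{k+1}=\big(1-\tfrac1m\big)Tx_k+\tfrac1m\Pi_{H_k}Tx_k$.
4. Set $k\leftarrow k+1$ and go to step 1.

---

We count $\mathcal H$ itself as a half-space. The algorithm stores the latest terms of $c$, $M_mc$, $M_m^2c$, $M_m^3c$ and $M_hM_m^2c$, each consisting of a vector and a scalar. In $\mathbb R^n$, an iteration costs one evaluation of $T$ and $O(n)$ further operations.

### B. Global and linear convergence

Write $r_k=Rx_k$ and $e_k=Tx_k-x_{k+1}$, so that $m\|e_k\|=\operatorname{dist}(Tx_k,H_k)$.

**Proposition V.1 (Global convergence).** *Under Assumption I, for every $m\ge16$ and $z\in\operatorname{fix}T$,*
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\|r_k\|^2-(2m-1)\|e_k\|^2. \tag{2}$$
*In particular, RetroMann is a Fejér method, its residuals are square summable, and its iterates converge weakly to a fixed point. This remains true under arbitrary restarts and changes of $m$.*

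*Proof.* Firm nonexpansiveness gives $\|Tx_k-z\|^2\le\|x_k-z\|^2-\|r_k\|^2$. Since $z\in H_k$, the projection inequality gives
$$\langle e_k,Tx_k-z\rangle\ge m\|e_k\|^2. \tag{3}$$
Expanding $\|Tx_k-e_k-z\|^2$ proves (2), and telescoping gives square summability. A Fejér monotone sequence with $Rx_k\to0$ converges weakly to a fixed point [1, §III]. ∎

By (2), every RetroMann step is an admissible safeguard update in the framework of [1, §IV].

**Theorem V.2 (Accelerated decrease).** *Under Assumptions I and II, if $m\ge16\gamma$, then*
$$\sum_{k=0}^\infty d(x_k)^2\le10^4\,m^{4/3}\,d(x_0)^2 .$$

*Proof.* See Appendix A. ∎

**Corollary V.3 (Linear convergence).** *In the setting of Theorem V.2, restart Algorithm 1 from its current iterate every $N_m=\lceil4\cdot10^4m^{4/3}\rceil$ iterations. Then*
$$d(x_k)\le2^{-\lfloor k/N_m\rfloor}d(x_0).$$
*For $m=16\gamma$, relative accuracy $\varepsilon\le\frac12$ is reached in $O(\gamma^{4/3}\log(1/\varepsilon))$ evaluations.*

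*Proof.* By (2), the iterates stay in $\mathbb B$ and $d(x_k)$ is nonincreasing. Theorem V.2 therefore shows that each run halves the distance. ∎

The same rate holds eventually whenever the iterates converge strongly to a point at which $R$ is metrically subregular with modulus at most $m/16$. Indeed, Assumption II then holds from some restart on.

### C. Main idea

The usual analysis of KM applies subregularity to the iterates. We apply it to their moving averages, where it shows that the trajectory cannot carry much energy at frequencies below $1/m$.

We then sum the violations of the averaged half-spaces over time. Up to controlled errors, these sums are quadratic forms in the steps. The first half-space extends the control of the energy to frequencies of order $1/m$, and the second extends it to $1/h$. Higher frequencies are controlled by the square summability of the steps. The result is
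$$\sum_kd(x_k)^2=O\big(m^2/h+h^2\big)\,d(x_0)^2,$$
which explains the choice $h=m^{2/3}$.

### D. Parameter selection

When $\gamma$ is unknown, start with $m=16$ and proceed in *phases*. A phase consists of $2\log_2m$ runs of $N_m$ iterations, leading from a point $y$ to a point $y^+$. It is *successful* if $\|Ry^+\|\le\|Ry\|/m$. After an unsuccessful phase, double $m$.

**Proposition V.4.** *Under Assumptions I and II, this Fejér method reaches every relative accuracy $\varepsilon\le\frac12$ in $O(\gamma^{4/3}\log(\gamma/\varepsilon))$ evaluations.*

*Proof.* If $m\ge16\gamma$, then $\|Ry^+\|\le d(y)/m^2\le\gamma\|Ry\|/m^2$ and the phase is successful. Hence $m<32\gamma$ throughout.

After $s$ successful phases with the same $m$, the distance is at most $\gamma m^{-s}d(x_0)$. Thus at most $\lceil\log(\gamma/\varepsilon)/\log m\rceil$ phases use this value before the accuracy is reached. They cost at most $2N_m\log_2(m\gamma/\varepsilon)$ evaluations. Summing over the powers of two below $32\gamma$ proves the claim. ∎

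## VI. Optimality of the scheme

### A. A matching lower bound

We first identify the steps available to a Fejér method.

**Lemma VI.1.** *Let $T=\frac12(\mathrm{id}+U)$, where $U$ is a linear isometry. The iterates of any Fejér method applied to $T$ satisfy*
$$x_{k+1}=x_k-\sum_{i=0}^k\mu_{ki}Rx_i\qquad\text{for some }\mu_{ki}\ge0. \tag{4}$$

*Proof.* Let $z$ satisfy $\langle Rx_i,z\rangle\le0$ for all $i\le k$. For $s>0$,
$$\|Ux_i-sz\|^2=\|x_i-sz\|^2+4s\langle Rx_i,z\rangle\le\|x_i-sz\|^2 .$$
By the Kirszbraun–Valentine theorem, some nonexpansive $U'$ agrees with $U$ at $x_0,\dots,x_k$ and fixes $sz$. The method generates the same $x_0,\dots,x_{k+1}$ for $\frac12(\mathrm{id}+U')$, so $\|x_{k+1}-sz\|\le\|x_k-sz\|$. Letting $s\to\infty$ gives $\langle x_k-x_{k+1},z\rangle\le0$. Farkas' lemma yields (4). ∎

For linear $R$, any sequence satisfying (4) has the form $x_k=q_k(-R)x_0$, where
$$q_0=1,\qquad q_{k+1}(u)=q_k(u)+u\sum_{i\le k}\mu_{ki}q_i(u). \tag{5}$$
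The signs of the $\mu_{ki}$ restrict the growth of these polynomials on a whole sector of the complex plane.

**Lemma VI.2 (Sector bound).** *Let $q_N$ be given by (5) with all $\mu_{ki}\ge0$. If $t>0$ and $u\in\mathbb C$ satisfy $2|\operatorname{Im}u|\le\operatorname{Re}u-t$, then*
$$\log|q_N(u)|\le\frac{\log q_N(t)}{t}\operatorname{Re}u .$$

*Proof.* See Appendix B. ∎

**Theorem VI.3 (Lower bound).** *Let $\gamma\ge10^3$, $N\in\mathbb N$ and $\dim\mathcal H\ge4N+2$. There are a linear FNE operator $T$, with $\|x\|\le\gamma\|Rx\|$ for all $x$, and a unit vector $x_0$ such that every sequence satisfying (4) obeys*
$$d(x_k)=\|x_k\|\ge\tfrac12\exp\big(-4300\,k\,\gamma^{-4/3}\big),\qquad k\le N .$$
*The same bound holds for the iterates of every Fejér method.*

*Proof.* See Appendix B. ∎

Condition (4) also covers the heavy-ball iterations $x_{k+1}=x_k-\lambda_kRx_k+\beta_k(x_k-x_{k-1})$, with $x_{-1}=x_0$ and arbitrary adaptive $\lambda_k,\beta_k\ge0$.

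### B. Comparisons with other methods

*1) GKM updates with extra evaluations.* The restriction to evaluations at the iterates is essential. Without it, the hybrid projection-proximal idea of Solodov and Svaiter [9] yields a Fejér monotone sequence with complexity $O(\gamma\log(1/\varepsilon))$, as follows.

Given $x\in\mathbb B\setminus\operatorname{fix}T$, let $y$ solve $y+\gamma Ry=x$ and put $\rho=\|x-y\|$. Then $d(x)\le2\rho$, and $y$ is the fixed point of the nonexpansive map $Sw=(x+\gamma Tw)/(1+\gamma)$. By Lieder's theorem [10], the iterates $w_0=x$, $w_{n+1}=\frac1{n+2}x+\frac{n+1}{n+2}Sw_n$ satisfy $\|w_n-Sw_n\|\le2\rho/(n+1)$.

Thus $O(\gamma)$ evaluations give a point $w$ with $\|w+\gamma Rw-x\|\le\rho/6$. Firm nonexpansiveness of the resolvent implies $\gamma\|Rw\|\ge5\rho/6$, and hence
$$\operatorname{dist}(x,C_w)\ge\frac{\langle Rw,x-w\rangle}{\|Rw\|}\ge\frac{2\rho}3\ge\frac{d(x)}3 .$$
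The GKM update $\Pi_{C_w}x$ therefore multiplies $d^2$ by at most $8/9$.

*2) Surrogate and bundle methods.* Projection onto aggregated inequalities is classical for feasibility problems [11]. Burachik, Sagastizábal and Svaiter developed bundle methods for monotone operators [12], and the averaging step in Lemma A.2 is a form of their transportation formula. The new ingredients here are the choice of weights and the resulting dependence on $\gamma$. The frequency-domain analysis is in the spirit of [13].

*3) Other lower bounds.* The bounds of [5] and [14] concern methods without a Fejér restriction, and match accelerated rates. Slower rates are known to be unavoidable for certain stationary iterations with bounded memory [15]. Theorem VI.3 permits unbounded memory and adaptive coefficients.

Its proof builds on the polynomial approach to lower bounds [16], potential theory for matrix iterations [17], and operator interpolation as used in [18]. The proof of Lemma VI.2 adapts Razumikhin's argument for delay equations [19].

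## VII. Conclusions

Reusing the half-spaces of past iterates lowers the complexity of the KM scheme from $\gamma^2\log(1/\varepsilon)$ to $\gamma^{4/3}\log(1/\varepsilon)$. It requires a fixed number of stored vectors and preserves Fejér monotonicity. A smaller dimension-free exponent is possible for a deterministic method only if it evaluates $T$ away from its iterates or gives up unconditional Fejér monotonicity.

The constants in our estimates are large and have not been optimized, and we have not tested the scheme numerically. We also do not know whether projecting onto the intersection of all past half-spaces attains the optimal exponent.

## Appendix A. Proofs of Section V

We work under the hypotheses of Theorem V.2. The case $d(x_0)=0$ is trivial. Otherwise, after translation and scaling, we may assume that $\Pi_{\operatorname{fix}T}x_0=0$ and $\|x_0\|=1$. The origin and all the iterates then lie both in $\mathbb B$ and in the closed unit ball.

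**Truncation.** Fix $N$, and redefine $x_k=r_k=e_k=0$ for $k\in\mathbb Z\setminus\{0,\dots,N\}$. The relation $r_k=Rx_k$ now holds for every $k\in\mathbb Z$. Put $v_k=x_k-x_{k+1}$. Then
$$v=r+e+j,$$
where $j$ is supported on $\{-1,N\}$ and $\|j_k\|\le1$. Norms and inner products of sequences are those of $\ell^2(\mathbb Z;\mathcal H)$.

By (2), $\|r\|^2+(2m-1)\|e\|^2\le1$. Also, $\|v\|^2\le2+\|r+e\|^2$, since $v_{-1}=-x_0$ and $v_N=x_N$. Using Cauchy–Schwarz and $m\ge16$, we obtain
$$\|r\|\le1,\qquad\|e\|\le m^{-1/2},\qquad\|r\|+m\|e\|\le\sqrt m,\qquad\|v\|\le2. \tag{6}$$

**Filters.** Write $M=M_m$. A *filter* is a finite product of the convolution operators $M$, $M_h$ and their adjoints. The empty product is the identity. Filters commute, and each has the form $(\phi y)_k=\sum_i\phi_{k-i}y_i$ with nonnegative weights summing to one.

For a square-summable sequence $y$, set
$$D(y)=\Big(\sum_{k\in\mathbb Z}d(y_k)^2\Big)^{1/2}\le\|y\| .$$
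Convexity of $d^2$ gives $D(\phi y)\le D(y)$.

If $\phi$ has $M$ or $M^*$ as a factor, its weights are at most $1/m$, so their $\ell^2$ norm is at most $m^{-1/2}$. Thus $\|\phi j\|\le2m^{-1/2}$, and
$$\|\phi r\|\le\|\phi v\|+3m^{-1/2}. \tag{7}$$

**Fourier transforms.** Let $\hat y(\omega)=\sum_ky_ke^{-\mathrm ik\omega}$, with values in the complexification of $\mathcal H$. Put $\xi=2\tan(\omega/2)$ for $\omega\in(-\pi,\pi)$. From (1) and the definition of $v$,
$$\hat M_h=\frac1{1+\mathrm ih\xi},\qquad\hat x=\Big(\frac12+\frac{\mathrm i}\xi\Big)\hat v, \tag{8}$$
and likewise $\hat M=(1+\mathrm im\xi)^{-1}$. For a filter $\phi$, define
$$Q(\phi)=-\frac1{2\pi}\int_{-\pi}^\pi\frac{\operatorname{Im}\hat\phi}{\xi}\,\|\hat v\|^2\,d\omega,\qquad g_k^\phi(z)=\sum_i\phi_{k-i}\langle r_i,z-x_i\rangle .$$
The affine function $g_k^\phi$ has gradient $(\phi r)_k$. By monotonicity of $R$ it is nonpositive on $\operatorname{fix}T$, and therefore
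$$g_k^\phi(z)\le\|(\phi r)_k\|\,d(z). \tag{9}$$

**Lemma A.1.** *For all filters $\phi$ and $\psi$,*
$$Q(\phi^*\psi)\le\sum_kg_k^\phi\big((\psi x)_k\big)+8+m^{-1/2}D(\phi^*\psi x).$$

*Proof.* Let $\chi=\phi^*\psi$ and $y=\chi x$. Exchanging the sums gives
$$\sum_kg_k^\phi\big((\psi x)_k\big)=\langle r,y-x\rangle=\langle v,y-x\rangle+\langle e,x-y\rangle+\langle j,x-y\rangle .$$

For the first term, $|\hat\chi|\le1$ implies
$$\operatorname{Re}\Big[(\hat\chi-1)\Big(\frac12+\frac{\mathrm i}\xi\Big)\Big]\ge-1-\frac{\operatorname{Im}\hat\chi}{\xi}.$$
By (6), (8) and Parseval's identity, $\langle v,y-x\rangle\ge Q(\chi)-4$.

For the second term, (3) with $z=\Pi_{\operatorname{fix}T}y_k$ gives
$$\langle e_k,x_k-y_k\rangle\ge-\|e_k\|\big(\|r_k\|+d(y_k)\big).$$
Hence $\langle e,x-y\rangle\ge-1-m^{-1/2}D(y)$.

For the third term, all $x_k$ and $y_k$ lie in the unit ball and $x_{-1}=0$, so $\langle j,x-y\rangle\ge-3$. Adding the three estimates proves the claim. ∎

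**Lemma A.2 (Subregularity for averages).** *If the filter $\phi$ has $M$ or $M^*$ as a factor, then*
$$D(\phi x)\le\tfrac m8\|\phi v\|+3\sqrt m .$$

*Proof.* Fix $k$, and write $\bar x=(\phi x)_k$, $\bar r=(\phi r)_k$ and $\eta_k=-g_k^\phi(\bar x)$. Let $y$ solve $y+\gamma Ry=\bar x$. Since $\bar x\in\mathbb B$, also $y\in\mathbb B$, and so $d(\bar x)\le2\gamma\|Ry\|$. By monotonicity,
$$0\le\sum_i\phi_{k-i}\langle r_i-Ry,x_i-y\rangle=\eta_k+\gamma\langle\bar r,Ry\rangle-\gamma\|Ry\|^2 .$$
It follows that $\gamma\|Ry\|^2\le2\eta_k+\gamma\|\bar r\|^2$, and therefore
$$d(\bar x)^2\le4\gamma^2\|\bar r\|^2+8\gamma\eta_k .$$

The symbol of $\phi^*\phi$ is real, so $Q(\phi^*\phi)=0$. Lemma A.1 with $\psi=\phi$ gives $\sum_k\eta_k\le8+m^{-1/2}D(\phi x)$. Summing over $k$,
$$D(\phi x)^2\le4\gamma^2\|\phi r\|^2+64\gamma+8\gamma m^{-1/2}D(\phi x).$$
Consequently $D(\phi x)\le2\gamma\|\phi r\|+8\sqrt\gamma+8\gamma m^{-1/2}$. The claim follows from (7) and $\gamma\le m/16$. ∎

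**Proof of Theorem V.2.** Set $A=\sqrt m\,\|M^2v\|$ and $B=\sqrt m\,\|M^3v\|$. If a filter $\phi$ has $M^2$ or $(M^*)^2$ as a factor, then (7) and Lemma A.2 give
$$\sqrt m\,\|\phi r\|\le A+3,\qquad m^{-1/2}D(\phi x)\le\tfrac18A+3. \tag{10}$$

*Step 1: low frequencies.* Take $\phi=M^2$ and $\psi=M^3$. The symbol of $\phi^*\psi$ is $(1-\mathrm im\xi)/(1+m^2\xi^2)^3$, so $Q(\phi^*\psi)=B^2$. Lemma A.1, together with (9) and (10), yields
$$B^2\le(A+3)\big(\tfrac18A+3\big)+8+\big(\tfrac18A+3\big)=\tfrac18A^2+\tfrac72A+20. \tag{11}$$

*Step 2: the two half-spaces.* Let $p\in\{m,h\}$ and $\phi=M_pM^2$. For $0\le k\le N$ we have $g_k^\phi\le(\phi c)_k$, because $c_i(z)=\langle r_i,z-x_i\rangle+\|r_i\|^2$. By the choice of $H_k$, the point $x_k$ is within distance $\|r_k\|+m\|e_k\|$ of the half-space $\{(\phi c)_k\le0\}$. Hence
$$g_k^\phi(x_k)\le\|(\phi r)_k\|\big(\|r_k\|+m\|e_k\|\big).$$
This also holds for all other $k$, since then $x_k=0\in\operatorname{fix}T$. By (6) and (10), $\sum_kg_k^\phi(x_k)\le A+3$.

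On the other hand, (8) gives
$$\frac{\operatorname{Im}\hat\phi}{\xi}=\frac{p(1+m^2\xi^2)-2(m+p)}{(1+m^2\xi^2)^2(1+p^2\xi^2)} .$$
Applying Lemma A.1 with $\psi=\mathrm{id}$, and then (10), we obtain
$$p\|MM_pv\|^2-2(m+p)\|M^2M_pv\|^2=Q(\phi^*)\le\tfrac98A+14. \tag{12}$$

For $p=m$, the left-hand side equals $A^2-4B^2$. Combined with (11), this gives
$$A^2\le\tfrac12A^2+\tfrac{121}8A+94,$$
so $A\le36$. For $p=h\le m$, inequality (12) now gives
$$h\|MM_hv\|^2\le4A^2+\tfrac98A+14\le73^2. \tag{13}$$

*Step 3: back to the iterates.* By (8), for $p\in\{m,h\}$,
$$x-M_px=\tfrac12(\mathrm{id}-M_p)v-pM_pv,\qquad|1-\hat M_p|\le1 .$$
Using $\|v\|\le2$, Lemma A.2 and (13), we find
$$\begin{aligned}D(x)&\le\|x-M_hx\|+\|M_h(x-Mx)\|+D(MM_hx)\\&\le(1+2h)+\big(1+m\|MM_hv\|\big)+\big(\tfrac m8\|MM_hv\|+3\sqrt m\big)\\&\le2+2h+83\,m/\sqrt h+3\sqrt m .\end{aligned}$$
Since $h=m/\sqrt h=m^{2/3}$, the last expression is at most $100\,m^{2/3}$. Squaring and letting $N\to\infty$ completes the proof. ∎

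## Appendix B. Proofs of Section VI

**Proof of Lemma VI.2.** Write $\lambda=u/t=a+\mathrm ib$. The hypothesis reads $|b|\le(a-1)/2$. It implies $a\ge1$ and $|\lambda|+1\le2a$, so
$$|b|\,(|\lambda|+1)\le a(a-1). \tag{14}$$

Define $q_\theta$ for real $\theta\in[0,N]$ by linear interpolation in the index. Put $Y(\theta)=q_\theta(t)$ and $y(\theta)=q_\theta(u)/Y(\theta)$. The function $Y$ is nondecreasing, and $Y(0)=y(0)=1$. By (5), on each interval $(k,k+1)$ either $Y$ and $y$ are both constant, or
$$\dot Y>0\qquad\text{and}\qquad\dot y=\frac{\dot Y}{Y}\,(\lambda\bar y_k-y). \tag{15}$$
Here $\bar y_k$ is the convex combination of $y(0),\dots,y(k)$ with weights proportional to $\mu_{ki}Y(i)$.

It suffices to prove that $|y|\le Y^p$ for every $p>a-1$. Suppose instead that $\kappa:=\max|y|/Y^p>1$, and set $E=\kappa Y^p$. Then $E$ is nondecreasing and $|y|\le E$. Let $\theta\in(k,k+1]$ be the first point at which $|y|=E$. By minimality of $\theta$, (15) holds on $(k,k+1)$.

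Almost everywhere on $[0,N]$ we have
$$|\dot y|\le(|\lambda|+1)E\,\dot Y/Y=(|\lambda|+1)\dot E/p .$$
Integrating and using (14) gives
$$|b|\,|y(\theta)-y(i)|\le a\big(E(\theta)-E(i)\big),\qquad i=0,\dots,k .$$
Choose $n\in\mathbb C$ with $|n|=1$ and $ny(\theta)=E(\theta)$. Then
$$\operatorname{Re}\big(\lambda ny(i)\big)=a\operatorname{Re}\big(ny(i)\big)-b\operatorname{Im}\big(n(y(i)-y(\theta))\big)\le aE(\theta),$$
and the same bound holds for $\operatorname{Re}(\lambda n\bar y_k)$. By (15), the left derivative of $|y|$ at $\theta$ is at most $(a-1)E\dot Y/Y$. This is strictly less than the left derivative $pE\dot Y/Y$ of $E$. Hence $|y|>E$ immediately before $\theta$, a contradiction. ∎

**Proof of Theorem VI.3.** Put $\delta=\gamma^{-2/3}\le1/100$, and consider the rational function
$$u(w)=\frac{s(w)}{1-s(w)}=\frac{w^2-\delta^3}{\delta^3+w-w^2},\qquad s(w)=w-\frac{\delta^3}w .$$
It is finite at infinity, and its only pole in the closed right half-plane is a simple pole at a real point $w_1>1$. Let
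$$d\nu(\omega)=\frac{\delta\,d\omega}{\pi(\delta^2+\omega^2)}$$
be the Poisson measure of the right half-plane at the point $\delta$.

*Step 1: the operator.* For real $\omega\ne0$, the number $s=s(\mathrm i\omega)$ is purely imaginary and $|s|\ge2\delta^{3/2}=2/\gamma$. Hence $1+2u=(1+s)/(1-s)$ has modulus one, and $|u|^{-2}=1+|s|^{-2}\le\gamma^2$. Thus $\zeta(\omega)=1+2u(\mathrm i\omega)$ lies in the compact arc
$$\{\zeta\in\mathbb C\mid|\zeta|=1,\ |\zeta-1|\ge2/\gamma\}.$$
By Carathéodory's theorem in $\mathbb C^N$, there are points $\zeta_1,\dots,\zeta_{2N+1}$ of this arc and weights $p_l\ge0$ such that
$$\sum_lp_l\zeta_l^n=\int\zeta^n\,d\nu,\qquad n=0,\dots,N .$$

Identify a subspace of $\mathcal H$ with $\mathbb C^{2N+1}$. Let $U=\operatorname{diag}(\zeta_l)$ on this subspace and $U=-\mathrm{id}$ on its orthogonal complement. Set $T=\frac12(\mathrm{id}+U)$ and $x_0=(\sqrt{p_l})_l$. Then $\|x_0\|=1$ and $\|x\|\le\gamma\|Rx\|$ for all $x$. By Lemma VI.1, the iterates of every Fejér method satisfy (4).

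Consider any sequence satisfying (4), fix $k\le N$, and let $q=q_k$ be as in (5). On the unit circle, $|q((\zeta-1)/2)|^2$ is a trigonometric polynomial of degree at most $N$. Therefore
$$\|x_k\|^2=\int|q(u(\mathrm i\omega))|^2\,d\nu(\omega)=:e^{-2K}.$$
The integral is positive because $q\ne0$. We must show that $K\le\log2+4300k\delta^2$, and may assume $K>0$.

*Step 2: a bound from the degree.* Let $P$ be the Poisson integral in the right half-plane of the bounded continuous function $\log^+\big(e^K|q(u(\mathrm i\omega))|\big)$. Then $P\ge0$. Since $\log^+\rho\le\rho^2/5$ for $\rho\ge0$, we also have $P(\delta)\le1/5$. Define
$$\Phi(w)=K+\log|q(u(w))|-P(w).$$
This function is subharmonic away from $w_1$ and nonpositive on the imaginary axis.

Since $\deg q\le k$, the function $\Phi(w)+k\log\big|\frac{w_1-w}{w_1+w}\big|$ extends subharmonically across $w_1$ and is bounded above in the half-plane. By the maximum principle it is nonpositive. In particular,
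$$\Phi(w)\le k\log\frac{1+|w|}{1-|w|}\le3k|w|\qquad\text{if }\operatorname{Re}w\ge0,\ |w|\le\tfrac1{32}. \tag{16}$$

Put $t=u(\delta)$ and $\tau=\log q(t)/t\ge0$. A direct computation gives $\delta-\delta^2\le t\le\delta$. Evaluating $\Phi$ at $\delta$ and using (16), we get
$$\Phi(\delta)\ge K+\tau(\delta-\delta^2)-\tfrac15,\qquad\tau(\delta-\delta^2)\le3k\delta+\tfrac15. \tag{17}$$

*Step 3: a bound on a sector.* Write $w=a+\mathrm ib$, and let
$$\Sigma=\{w\mid a\ge2\delta,\ |b|\le a/8\}.$$
Suppose that $w\in\Sigma$ and $|w|\le1/32$. Then $|s-w|=\delta^3/|w|\le|w|^2/8$. Since $u-s=s^2/(1-s)$, it follows that
$$|u-w|\le2|w|^2\le a/15 .$$
Using $t\le a/2$, we obtain
$$2|\operatorname{Im}u|\le\tfrac{23}{60}a\le\tfrac{13}{30}a\le\operatorname{Re}u-t .$$
Lemma VI.2 therefore applies. As $P\ge0$ and $a\ge2\delta$, it gives
$$\Phi(w)\le K+\tau\operatorname{Re}u\le\Big(\tau+\frac K{2\delta}\Big)a+2\tau|w|^2. \tag{18}$$

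*Step 4: a harmonic barrier.* Let
$$\Omega=\{w\mid a>0,\ |w|<\tfrac1{32}\}\setminus\Sigma,$$
a bounded domain containing $\delta$. Using the principal square root, define
$$G(w)=8\operatorname{Re}\sqrt{4\delta^4-(w^2-2\delta^2)^2}-\operatorname{Re}w^2+8\delta^2 .$$
The radicand lies in $(-\infty,0]$ only when $w^2\in(-\infty,0]\cup[4\delta^2,\infty)$, which does not happen in $\Omega$. Hence $G$ is harmonic in $\Omega$ and continuous on $\overline\Omega$.

With $Z=w^2-2\delta^2$, we have
$$2\Big(\operatorname{Re}\sqrt{4\delta^4-Z^2}\Big)^2=|4\delta^4-Z^2|+4\delta^4-\operatorname{Re}Z^2\ge|Z|^2-\operatorname{Re}Z^2=2(\operatorname{Im}Z)^2 .$$
Since $\operatorname{Im}Z=2ab$, this gives
$$G(w)-|w|^2\ge16a|b|-2a^2+8\delta^2\ge0\qquad\text{on }\overline\Omega .$$
The last inequality holds because every point of $\overline\Omega$ satisfies $a\le2\delta$ or $|b|\ge a/8$. Moreover, $G(\delta)=(8\sqrt3+7)\delta^2\le21\delta^2$.

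*Step 5: conclusion.* On $\partial\Omega$ we have
$$\Phi(w)\le\Big(\tau+\frac K{2\delta}\Big)a+(2\tau+96k)\,G(w).$$
Indeed, this follows from $\Phi\le0$ on the imaginary axis, from (16) on the circle $|w|=1/32$, and from (18) on $\partial\Sigma$. By the maximum principle, the inequality also holds at $w=\delta$. Combined with the first bound in (17), it gives
$$\tfrac12K\le\tfrac15+43\tau\delta^2+2016k\delta^2 .$$
The second bound in (17), together with $\delta\le1/100$, gives $43\tau\delta^2\le131k\delta^2+\frac1{10}$. Therefore
$$K\le\tfrac35+4294k\delta^2\le\log2+4300\,k\,\gamma^{-4/3},$$
as required. ∎
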